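# Approximating a system of mixed-integer bilinear covering constraints with bounds on variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex hull of one mixed-integer bilinear covering constraint is known, with or without bounds on the integer variables. We ask how much is lost when $m$ such constraints share $n$ continuous variables and are convexified one at a time. For non-negative objectives and $q=\min\{m,n\}$, the worst-case loss is a factor $(1+o(1))\sqrt{\ln q}$ without bounds and $(1+o(1))\ln q/\ln\ln q$ with bounds. We then give a linear relaxation of polynomial size that loses only a factor $\log^*m-\log^*\log^*m+O(1)$ in the bounded case. Unless P = NP, no polynomial time method improves this factor by more than an additive constant. Without bounds, a factor 3 can be achieved.

## 1 Introduction

Let $N=\{1,\dots,n\}$ and $F=\{1,\dots,m\}$. This article is about the set

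$$
T^U=\Big\{(x,y)\in\mathbb Z_+^{n\times m}\times\mathbb R^n_+:\ \sum_{i\in N}x_{ij}y_i\ge d_j,\ j\in F,\quad x\le u\Big\},
$$

where the $d_j$ are positive and the $u_{ij}$ are positive integers. We write $T$ for the same set without the bounds $x\le u$. The indices $i$ are called *columns* and the indices $j$ *rows*. We minimize

$$
\phi(x,y)=\sum_{i,j}c_{ij}x_{ij}+\sum_i f_iy_i,\qquad c\ge0,\ f\ge0 .
$$

The rows are the demand constraints of the trim-loss problem, where pattern $i$ is used $y_i$ times and contains $x_{ij}$ pieces of size $j$. Non-negative costs on $x$ arise, for instance, when the knapsack constraints on the patterns are dualized.

Let $S^U_j$ and $S_j$ be the sets defined by row $j$ alone, with and without bounds. Tawarmalani et al. [14] described $conv(S_j)$. Rahman and Mahajan [13] described $conv(S^U_j)$ and separated its facets in linear time. In their experiments they add these facets for each row separately. This gives the *one-row relaxations*

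$$
R^U=\{(x,y):(x_{\cdot j},y)\in conv(S^U_j),\ j\in F\},\qquad R=\{(x,y):(x_{\cdot j},y)\in conv(S_j),\ j\in F\}.
$$

They leave the joint treatment of several rows as future work.

A small example shows that $R^U$ is not exact. Take $m=n=3$, all $d_j$, $u_{ij}$ and $f_i$ equal to 1, $c_{jj}=3$, and $c_{ij}=1$ for $i\ne j$. The optimal value over $T^U$ is 5, attained with $y=(1,1,0)$. The point with $y_i=\frac12$, $x_{jj}=0$ and $x_{ij}=\frac12$ for $i\neq j$ lies in $R^U$ and has value $\frac92$. How large can this ratio become, and how much of the loss can any tractable relaxation recover?

Most earlier work on bilinear covering sets concerns one row. Lifted inequalities are known for the mixed 0-1 case (Chung et al. [4]), and Gu et al. [6] approximate the hull of a single continuous minimal covering set within a factor 4. Oh and Yang [11] convexify several single-product constraints that share one variable. The strength of one-row closures has been studied for *linear* covering programs (Bodur et al. [1]). For $T^U$, the only earlier guarantee we know is the one for arbitrary covering constraints (Koufogiannakis and Young [7]), which is linear in $n$.

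In this article, we answer both questions. Let $q=\min\{m,n\}$ and

$$
\psi(m)=\log^*m-\log^*\log^*m ,
$$

where $\log^*z$ is the number of times $\log_2$ must be applied to $z$ to reach a number at most 1. The worst-case factors are as follows.

| | One-row relaxation | Best factor in polynomial time |
|---|---|---|
| Without bounds | $(1+o(1))\sqrt{\ln q}$ (Theorem 3) | at most 3 (Corollary 1) |
| With bounds | $(1+o(1))\dfrac{\ln q}{\ln\ln q}$ (Theorem 4) | $\psi(m)\pm O(1)$ if P ≠ NP (Theorems 5 and 6) |

The last entry is the main result. One row can be optimized in polynomial time with or without bounds [13]. For many rows, the bounds rule out every constant factor, and the factor that remains is an iterated logarithm.

The classical problem with a $\log^*$ threshold is asymmetric $k$-center (Panigrahy and Vishwanathan [12], Chuzhoy et al. [5]). An $O(\log^* n)$ rounding is also known for fire containment on trees (Chalermsook and Chuzhoy [3]). We do not use these results. Our reduction uses the set cover gadget of Lund and Yannakakis [8], which we analyze at many scales of $y$ at once. Two of our roundings use exponential clocks, as in Buchbinder et al. [2].

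Throughout, $\zeta(A)$ is the infimum of $\phi$ over a set $A$. We denote by $\Gamma^U(m,n)$ the least $\alpha$ such that $\zeta(T^U)\le\alpha\,\zeta(R^U)$ for all instances with at most $m$ rows and at most $n$ columns. We define $\Gamma(m,n)$ in the same way from $T$ and $R$. Terms $o(1)$ refer to $q\to\infty$. As in [13], $\mathcal L(i,a,b)$ is the point in the space of one row with $x_i=a$, $y_i=b$ and all other components zero. In statements about size and running time, the data are rational.

## 2 Preliminary Results

We need two standard estimates for lower tails.

**Theorem 1 (Maurer [9]).** *Let $Z$ be a finite sum of independent non-negative random variables $Z_k$ with finite second moments. For $a>0$,*

$$
\Pr[Z\le \mathbb EZ-a]\le\exp\Big(-\frac{a^2}{2\sum_k\mathbb EZ_k^2}\Big).
$$

**Proposition 1 (Chernoff bound).** *Let $Z$ be a finite sum of independent terms. Suppose each term is a non-negative constant, a random variable with values in $[0,1]$, or a Poisson variable multiplied by a number in $[0,1]$. If $\mathbb EZ\ge\mu>0$ and $0<\delta<1$, then $\Pr[Z<(1-\delta)\mu]\le e^{-\delta^2\mu/2}$.*

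*Proof.* Each term $W$ satisfies $\mathbb Ee^{-\delta W}\le\exp(-(\delta-\delta^2/2)\mathbb EW)$. Apply Markov's inequality to $e^{-\delta Z}$. ∎

Our hardness proof starts from the following problem.

**Definition 1 (Label cover).** An instance consists of a bipartite multigraph $(V,V',E)$, alphabets $\Sigma,\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling assigns a label in $\Sigma$ to each vertex of $V$ and a label in $\Sigma'$ to each vertex of $V'$. It satisfies $e=(v,v')$ if $\pi_e$ maps the label of $v$ to that of $v'$. The *value* is the largest fraction of edges satisfied by a labeling.

**Theorem 2 (Moshkovitz and Raz [10]).** *Let $0<\delta\le\frac12$, where $\delta$ may depend on $\nu$. A 3SAT formula of size $\nu$ can be transformed into a label cover instance with at most $\nu^{1+o(1)}\mathrm{poly}(1/\delta)$ edges and alphabets of size at most $2^{\mathrm{poly}(1/\delta)}$, in time polynomial in these two bounds. The value is 1 if the formula is satisfiable and at most $\delta$ otherwise.*

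The next proposition contains all that our upper bounds use about the one-row hulls. Its first step is the orthogonal decomposition underlying [13, 14].

**Proposition 2.** *For each $(x,y)\in R$ there are non-negative $\bar x,\bar y,\lambda$, vanishing outside a set of at most $q$ columns, such that $\phi(\bar x,\bar y)\le\phi(x,y)$ and*

$$
\sum_{i}\lambda_{ij}=1,\qquad \bar x_{ij}\ge\lambda_{ij},\qquad \bar x_{ij}\bar y_i\ge d_j\lambda_{ij}^2\qquad\text{for all } i,j. \tag{1}
$$

*If $(x,y)\in R^U$, we can also require $\bar x_{ij}\le u_{ij}\lambda_{ij}$.*

*Proof.* A point $(x',y')\in S_j$ dominates the convex combination of the points $\mathcal L(i,x'_i,d_j/x'_i)$, $x'_i\ge1$, with weights proportional to $x'_iy'_i$. Hence $(x_{\cdot j},y)$ dominates a finite convex combination $\sum_{i,k}\lambda_{ijk}\mathcal L(i,k,d_j/k)$. Here $k\geq 1$ is an integer, and $k\le u_{ij}$ in the bounded case.

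Put $\lambda_{ij}=\sum_k\lambda_{ijk}$, $\bar x_{ij}=\sum_kk\lambda_{ijk}$ and $\bar y=y$. The last inequality of (1) follows from the Cauchy–Schwarz inequality. Everything else is immediate, except the number of columns.

Multiply the values $\bar x_{ij},\bar y_i,\lambda_{ij}$ of column $i$ by $\theta_i\ge0$. The required relations are preserved as long as $\sum_i\theta_i\lambda_{ij}=1$ for all $j$. The cost is linear and non-negative in $\theta$, and $\theta=(1,\dots,1)$ is feasible. A basic optimal $\theta$ has at most $m$ nonzero entries. ∎

Our lower bounds for $R$ and $R^U$ use one type of fractional point. Suppose each row has a set $N_j\subseteq N$ with $d_j=|N_j|$. Averaging $\mathcal L(i,1,d_j)$ over $i\in N_j$, and then increasing the other components of $y$, shows that the point

$$
y_i=1\ \ (i\in N),\qquad x_{ij}=1/d_j\ \ (i\in N_j),\qquad x_{ij}=0\ \ (i\notin N_j) \tag{2}
$$

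lies in both $R$ and $R^U$.

## 3 On The Multi-Row Covering Set $T$

We begin with the set without bounds, where a row can always be served by a single column.

**Theorem 3.** $\Gamma(m,n)=(1+o(1))\sqrt{\ln q}$.

*Proof. Upper bound.* Take $\bar x,\bar y,\lambda$ from Proposition 2. Put $s=\ln q$, $\tau=1/(s^2q)$ and $N_j=\{i:\lambda_{ij}\ge1/(sq)\}$. Then $\Lambda_j=\sum_{i\in N_j}\lambda_{ij}\ge1-1/s$. Let $\eta_i$ be independent exponential variables of mean 1, and set

$$
Y_i=\frac{\bar y_i}{\sqrt s\,(\eta_i+\tau)} .
$$

Since $\mathbb E[1/(\eta_i+\tau)]\le1+\ln(1+1/\tau)=(1+o(1))s$, we have $\mathbb EY_i\le(1+o(1))\sqrt s\,\bar y_i$.

Row $j$ selects the column $i\in N_j$ that minimizes $\eta_i/\lambda_{ij}$. It sets $X_{ij}=\lceil d_j/Y_i\rceil$ and its other entries to zero. Thus $(X,Y)\in T$.

Column $i\in N_j$ is selected with probability $\mu=\lambda_{ij}/\Lambda_j$. Given that it is selected, $\eta_i$ has mean $\mu$. Using $\tau\le\mu/s$ and (1), we get

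$$
\mathbb EX_{ij}\le\mu+\sqrt s\,\frac{d_j}{\bar y_i}\,\mu(\mu+\tau)\le\Big(\frac1{1-1/s}+\sqrt s\,\frac{1+1/s}{(1-1/s)^2}\Big)\bar x_{ij}.
$$

So $\mathbb E\phi(X,Y)\le(1+o(1))\sqrt{\ln q}\;\phi(\bar x,\bar y)$.

*Lower bound.* In this part we use $n=\lfloor q/\ln^4q\rfloor$ columns. Put $\delta=1/\ln n$ and $C=192\ln^3n$. For each $k=1,\dots,n$, draw $M_k=\lceil Cn/k^2\rceil$ independent uniform $k$-subsets of $N$. Each subset becomes the set $N_j$ of a row with demand $d_j=k$ and weight $w_j=1/M_k$. For large $q$ there are at most $(2C+1)n\le q$ rows.

For $A\subseteq N$ with $|A|=r$, let $w(A)$ be the total weight of the rows with $N_j\cap A=\emptyset$. Then $w(\emptyset)=n$, and

$$
\mathbb Ew(A)=\sum_{k=1}^n\binom{n-r}{k}\Big/\binom nk=\frac{n+1}{r+1}-1 .
$$

For $1\le r\le n/2$ this mean is at least $n/(4r)$. The second moments of the terms of $w(A)$ add up to at most

$$
\sum_{k\ge1}\frac{k^2}{Cn}\Big(1-\frac rn\Big)^k\le\frac{2n^2}{Cr^3}.
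$$

By Theorem 1, the event $w(A)<(1-\delta)\mathbb Ew(A)$ has probability at most $e^{-\delta^2Cr/64}=n^{-3r}$. Put $\rho=\lfloor n/2\rfloor$. By a union bound, we can fix the rows so that every $A\subseteq N$ satisfies

$$
w(A)\ge(1-\delta)G(|A|),\qquad G(r)=(n+1)\max\Big\{0,\frac1{r+1}-\frac1{\rho+1}\Big\}. \tag{3}
$$

Let $f_i=(\ln n)/n$. Let $c_{ij}=w_j/d_j$ for $i\in N_j$, and $c_{ij}=n$ otherwise. The point (2) has cost $\ln n+\sum_{k\le n}1/k=(2+o(1))\ln n$.

Now let $(x,y)\in T$. If some row $j$ uses a column outside $N_j$, the cost is at least $n$. Assume this does not happen. By continuity and relabeling, we may assume $y_1\ge\dots\ge y_n>0$. Put $v_r=1/y_r$ and $v_0=0$. Row $j$ has $\sum_ix_{ij}\ge d_jv_{\min N_j}$. By (3) and summation by parts,

$$
\sum_{i,j}c_{ij}x_{ij}\ge\sum_jw_jv_{\min N_j}=\sum_{r=1}^n(v_r-v_{r-1})\,w(\{1,\dots,r-1\})\ge(1-\delta)\sum_{r=1}^{\rho}\frac{n+1}{r(r+1)y_r}.
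$$

We add the cost of $y$ and apply the arithmetic–geometric mean inequality for each $r$:

$$
\phi(x,y)\ge2\sqrt{(1-\delta)\ln n}\,\sum_{r=1}^\rho\frac1{r+1}=(2-o(1))\ln^{3/2}n .
$$

The ratio is at least $(1-o(1))\sqrt{\ln n}=(1-o(1))\sqrt{\ln q}$. ∎

## 4 On The Multi-Row Covering Set $T^U$

The rounding above compensates for a small $Y_i$ by a large $X_{ij}$. The bounds forbid this, so a row must now collect its demand from several columns.

### 4.1 The Strength of The One-Row Relaxation $R^U$

**Theorem 4.** $\Gamma^U(m,n)=(1+o(1))\dfrac{\ln q}{\ln\ln q}$. *The lower bound holds with all $u_{ij}=1$.*

*Proof. Upper bound.* Let $q$ be large and take $\bar x,\bar y,\lambda$ from Proposition 2. Put

$$
s=\lceil\ln\ln q\rceil,\qquad b=\frac{\ln q}{s^5},\qquad t=12s^2\ln b,\qquad L=\lceil\log_b(sq)\rceil .
$$

Again $N_j=\{i:\lambda_{ij}\ge1/(sq)\}$ satisfies $\sum_{i\in N_j}\lambda_{ij}\ge1-1/s$. For $i\in N_j$ let $k_{ij}=\lceil\bar x_{ij}/\lambda_{ij}\rceil$. Proposition 2 gives

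$$
k_{ij}\le u_{ij},\qquad k_{ij}\lambda_{ij}\le2\bar x_{ij},\qquad k_{ij}\bar y_i\ge\lambda_{ij}d_j. \tag{4}
$$

Let $\xi_{il}$, $0\le l\le L$, be independent 0-1 variables with mean $b^{-l}$. In particular $\xi_{i0}=1$. Set

$$
Y_i=(1-1/s)^{-2}\,\bar y_i\sum_{l=0}^Lb^l\xi_{il}.
$$

Then $\mathbb EY_i=(1-1/s)^{-2}(L+1)\bar y_i=(1+o(1))\frac{\ln q}{\ln\ln q}\bar y_i$.

Fix a row $j$. It makes attempts $g=0,1,\dots,L$. For $i\in N_j$ define

$$
l(i,g)=\max\Big\{0,\Big\lfloor\log_b\frac1{t\lambda_{ij}}\Big\rfloor-g\Big\}\le L,\qquad Z_g=\sum_{i\in N_j}\lambda_{ij}\,b^{l(i,g)}\xi_{i,l(i,g)} .
$$

Attempt $g$ succeeds if $Z_g\ge(1-1/s)^2$. Attempt $L$ always succeeds, since $l(i,L)=0$. For the first successful $g$, set $X_{ij}=k_{ij}\xi_{i,l(i,g)}$ for $i\in N_j$, and $X_{ij}=0$ otherwise. By (4), $(X,Y)\in T^U$.

Each term of $Z_g$ is either constant or at most $1/(tb^g)$, and $\mathbb EZ_g\ge1-1/s$. By Proposition 1 applied to $tb^gZ_g$, attempt $g$ fails with probability at most

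$$
\exp\big(-tb^g/(4s^2)\big)=b^{-3b^g}\le b^{-3(g+1)}.
$$

The variable $\xi_{i,l(i,g)}$ has mean at most $b^{g+1}t\lambda_{ij}$. For $g\ge1$ it is independent of $Z_{g-1}$, because it is either constant or does not occur in $Z_{g-1}$. Therefore

$$
\Pr[X_{ij}>0]\le\sum_{g\ge0}b^{-3g}\,b^{g+1}t\lambda_{ij}\le2bt\lambda_{ij}.
$$

By (4), $\mathbb EX_{ij}\le4bt\,\bar x_{ij}$. Finally, $4bt\le48(\ln q)/s^2=o(\ln q/\ln\ln q)$.

*Lower bound.* Now let $b=\lceil\ln q\rceil$ and $L=\lfloor\log_bq\rfloor$, and take the complete $b$-ary tree of depth $L$. Its $b^L$ leaves are the columns and its internal nodes are the rows. Let $N_j$ be the set of leaves below $j$, and let $d_j=|N_j|$. Then $\sum_jd_j=Lb^L$.

Set $u_{ij}=f_i=1$. Let $c_{ij}=d_j/(b-1)$ for $i\in N_j$, and $c_{ij}=Lb^L$ otherwise. The point (2) has cost $b^L(1+L/(b-1))$.

We claim that every $(x,y)\in T^U$ costs at least $Lb^L$. We may assume that each row $j$ uses only columns of $N_j$. Call $j$ *blocked* if a proper ancestor of $j$ uses a column of $N_j$. Distinct unblocked rows use disjoint sets of columns, so their total demand is at most $\sum_iy_i$.

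An entry $x_{ij}=1$ blocks only nodes on the path from $j$ to $i$. Their total demand is at most $d_j(b^{-1}+b^{-2}+\cdots)=c_{ij}$. So the total demand of the blocked rows is at most $\sum_{i,j}c_{ij}x_{ij}$, and the claim follows. The ratio is at least $L/(1+L/(b-1))=(1-o(1))\ln q/\ln\ln q$. ∎

### 4.2 An Extended Formulation of a Relaxation of $T^U$

In the tree example, different rows write the same value $y_i=1$ as the mean of different distributions. We prevent this by giving each column one distribution, shared by all rows, on a geometric grid. The linking constraints are those of the usual facility location relaxation.

Let $\varepsilon=1/(16m)$, $\sigma=1-2\varepsilon$ and $D=\max_jd_j$. Let $H$ consist of $D,\ D(1-\varepsilon),\ D(1-\varepsilon)^2,\dots$, ending with the first term that is at most $\varepsilon\min_jd_j/(n\max_{i,j}u_{ij})$. For $h\in H$ put

$$
\kappa_{ijh}=\min\{u_{ij},\max\{1,d_j/h\}\},\qquad a_{ijh}=\min\{1,\kappa_{ijh}h/d_j\}.
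$$

Let $Q^U$ be the set of all $(x,y)$ for which there are $p,z$ with

$$
\begin{aligned}
&0\le z_{ijh}\le p_{ih}, && i\in N,\ j\in F,\ h\in H,\\
&\sum_hp_{ih}\le1,\qquad \sum_hh\,p_{ih}\le y_i, && i\in N,\\
&\sum_h\kappa_{ijh}z_{ijh}\le x_{ij}\le u_{ij}, && i\in N,\ j\in F,\\
&\sum_{i,h}a_{ijh}z_{ijh}\ge\sigma, && j\in F.
\end{aligned}\tag{Q}
$$

The system does not depend on the objective. It has $O(mn|H|)$ variables and constraints, and its encoding length is polynomial in that of $(d,u)$.

**Proposition 3.** *The set $Q^U$ is a polyhedral relaxation of $T^U$.*

*Proof.* Let $(x,y)\in T^U$ and $N'=\{i:y_i\ge\min H\}$. For $i\in N'$, let $h_i$ be the largest element of $H$ not exceeding $y_i$. Set $p_{ih_i}=1$ and $z_{ijh_i}=\min\{1,x_{ij}/\kappa_{ijh_i}\}$, and set all other variables to zero. Only the last constraint of (Q) needs checking.

We have $a_{ijh_i}z_{ijh_i}=\min\{1,x_{ij}h_i/d_j\}$. For $h_i\ge d_j$ this follows from the integrality of $x_{ij}$, and for $h_i<d_j$ from $x_{ij}\le u_{ij}$. If one of these terms equals 1, the constraint holds.

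Otherwise every $i\in N'$ with $x_{ij}\ge1$ has $h_i<D$, and hence $h_i\ge(1-\varepsilon)y_i$. The columns outside $N'$ contribute at most $\varepsilon d_j$ to $\sum_ix_{ij}y_i$. So the left-hand side is at least $(1-\varepsilon)^2\ge\sigma$. ∎

### 4.3 The Strength of The Relaxation $Q^U$

We build $y$ from random slices, in rounds. A round with $t$ times as many slices, each $t$ times thinner, has about the same expected cost in $y$. It multiplies the cost in $x$ by $t$, but its failure probability is exponentially small in a power of $t$. The few rows that fail can therefore afford an exponentially larger $t$ in the next round.

**Theorem 5.** *There is an absolute constant $C_0$ such that, for $m\ge2$,*

$$
\zeta(Q^U)\le\zeta(T^U)\le(\psi(m)+C_0)\,\zeta(Q^U).
$$

*A random point of $T^U$ whose expected cost satisfies the upper bound can be generated in expected polynomial time.*

*Proof.* The first inequality is Proposition 3. Let $(x,y,p,z)$ satisfy (Q). We start with $X=0$, $Y=0$ and all rows uncovered. A *round with parameter $s\ge2$* uses $t=6s^3$ and fresh randomness, and has three steps.

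1. For each $(i,h)$, independently create a Poisson number of *slices* of type $(i,h)$, with mean $tp_{ih}/\sigma$. Each slice increases $Y_i$ by $h/((1-1/s)t)$.
2. Each uncovered row $j$ marks each new slice of type $(i,h)$ independently with probability $z_{ijh}/p_{ih}$. Let $Z_j$ be the sum of $a_{ijh}$ over the slices it marks.
3. If $Z_j\ge(1-1/s)t$, row $j$ becomes covered. We then set $X_{ij}$ to the largest $\lceil\kappa_{ijh}\rceil$ among the slices of column $i$ that it marked in this round, or to 0 if there are none.

Since $u_{ij}$ is an integer, $X_{ij}\le u_{ij}$. Since $\kappa_{ijh}h\ge a_{ijh}d_j$, a row covered in this round satisfies

$$
\sum_iX_{ij}Y_i\ge\frac{d_jZ_j}{(1-1/s)t}\ge d_j .
$$

Later rounds only increase $Y$, so $(X,Y)\in T^U$ once all rows are covered.

For a fixed row, the numbers of marked slices of the different types are independent Poisson variables with means $tz_{ijh}/\sigma$. Thus $\mathbb EZ_j\ge t$. We use Proposition 1 with $\delta=1/s$, together with $\lceil\kappa_{ijh}\rceil\le2\kappa_{ijh}$ and $\sigma\ge\frac78$. Conditionally on the earlier rounds, we obtain:

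- (a) an uncovered row stays uncovered with probability at most $e^{-3s}$;
- (b) the expected increase of $Y_i$ is at most $(1+2/s)y_i/\sigma$;
- (c) for an uncovered row $j$, the expected increase of $X_{ij}$ is at most $2tx_{ij}/\sigma\le14s^3x_{ij}$.

Let $\ell=\log^*m$. We run rounds until all rows are covered, with parameters

$$
s_1=\max\{2,\lceil\log_2\ell\rceil\},\qquad s_{k+1}=\min\{2^{s_k},m\}.
$$

Let $K$ be the first index with $s_K=m$. If $K\ge2$, then $\ell\ge\log^*s_{K-1}=\log^*s_1+K-2$. Also $\log^*s_1\ge\log^*\ell-1$. In all cases, therefore, $K\le\psi(m)+3$.

*The cost of $Y$.* We have $s_k\ge2^k$ for $k<K$, so $\sum_{k\le K}(1+2/s_k)\le K+3$. By (a), round $K+g$ with $g\geq1$ takes place with probability at most $me^{-3mg}$, and $\sum_{g\ge1}2me^{-3mg}<1$. From (b), $K\le m$ and $1/\sigma\le1+1/m$, we get

$$
\mathbb EY_i\le(K+4)y_i/\sigma\le(\psi(m)+10)\,y_i .
$$

*The cost of $X$.* By (a), a given row is still uncovered before round $k+1$ with probability at most $e^{-3s_k}e^{-6(k-1)}$. Moreover $s_{k+1}^3\le8^{s_k}\le e^{3s_k}$. From (c),

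$$
\mathbb EX_{ij}\le14\Big(s_1^3+\sum_{k\ge1}e^{-6(k-1)}\Big)x_{ij}\le14(s_1^3+2)\,x_{ij}.
$$

This factor is $O(1+\log^3\ell)$, so it is at most $\ell-\log^*\ell+C_0$ for a suitable constant $C_0\ge10$. Hence $\mathbb E\phi(X,Y)\le(\psi(m)+C_0)\phi(x,y)$.

The expected number of rounds is at most $K+1$. Each round creates $O(m^3n)$ slices in expectation, which gives the running time. ∎

If the rounded point may violate the bounds, the same relaxation gives a constant factor.

**Proposition 4.** *For every $u$, we have $\zeta(T)\le3\,\zeta(Q^U)$.*

*Proof.* Let $(x,y,p,z)$ satisfy (Q), and put $\beta=1.3$. Slices of type $(i,h)$ now arrive in independent Poisson processes of rate $p_{ih}/\sigma$. A slice arriving at time $\tau$ increases $Y_i$ by $\beta he^{-\tau/2}$. Hence $\mathbb EY_i\le2\beta y_i/\sigma\le3y_i$.

Row $j$ marks a slice of type $(i,h)$ with probability $a_{ijh}z_{ijh}/p_{ih}$. For its first marked slice it sets $X_{ij}=\lceil d_je^{\tau/2}/(\beta h)\rceil$, and its other entries are zero. We stop when all rows are served, and then $(X,Y)\in T$.

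The slices marked by row $j$ arrive at total rate at least 1. So the time $\tau$ of the first one satisfies $\mathbb Ee^{\tau/2}\le2$. Its type is independent of $\tau$ and equals $(i,h)$ with probability at most $a_{ijh}z_{ijh}/\sigma$. Since $a_{ijh}\max\{1,d_j/h\}=\kappa_{ijh}$,

$$
\mathbb EX_{ij}\le\frac{1+2/\beta}{\sigma}\sum_h\kappa_{ijh}z_{ijh}\le3x_{ij}.\qquad∎
$$

**Corollary 1.** *A number $v$ with $v\le\zeta(T)\le3v$ can be computed in polynomial time.*

*Proof.* A row with some $c_{ij}=0$ can be satisfied at arbitrarily small extra cost, so we delete it. If no row remains, $\zeta(T)=0$. Otherwise $B=f_1D+\sum_jc_{1j}$ is the cost of a feasible point. With $u_{ij}=\lceil B/c_{ij}\rceil$ we have $\zeta(T)=\zeta(T^U)$. Take $v=\zeta(Q^U)$ and apply Propositions 3 and 4. ∎

## 5 The Approximation Problem

We now show that the number of rounds in Theorem 5 reflects the problem itself. In the instances below, a solution that does not reveal a good labeling must either pay heavily for $x$, or pay almost one unit for $y$ at each of about $\psi(m)$ scales.

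**Theorem 6.** *Let $\ell=\log^*m$. For instances with all $d_j=u_{ij}=1$ and $m$ sufficiently large, it is NP-hard to distinguish*

$$
\zeta(T^U)\le1+1/\ell\qquad\text{from}\qquad\zeta(T^U)\ge\psi(m)-10 .
$$

*Proof.* Apply Theorem 2 to a formula of large size $\nu$, with $\delta=1/\lceil\log_2\log_2\log_2\nu\rceil$. The alphabets then have size at most $\log_2\nu$. After repeating all edges equally often if necessary, $\nu\le|E|\le\nu^2$.

*The instance.* The columns are the pairs $(v,\alpha)$, where $v$ is a vertex and $\alpha$ is one of its possible labels. We set $f_{(v,\alpha)}=\deg(v)/(2|E|)$. The rows are the pairs $(e,\omega)$ with $e\in E$ and $\omega\in\{0,1\}^{\Sigma'}$, so $\nu\le m\le\nu^3$. For $e=(v,v')$, the columns *admissible* for row $(e,\omega)$ are

$$
(v,\alpha)\ \text{ with }\ \omega(\pi_e(\alpha))=1,\qquad\text{and}\qquad(v',\alpha')\ \text{ with }\ \omega(\alpha')=0 .
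$$

Let $c_{ij}=1/(\ell m)$ if $i$ is admissible for $j$, and $c_{ij}=\ell$ otherwise. The construction takes polynomial time.

**Case 1: the label cover value is 1.** Set $y=1$ on the columns of a labeling that satisfies all edges, and $y=0$ elsewhere. Each row has exactly one admissible column with $y_i=1$, and uses only that column. The cost is $1+1/\ell$.

**Case 2: the label cover value is at most $\delta$.** Let $(x,y)\in T^U$. We may assume $\phi(x,y)<\ell$, so only admissible columns are used. For an edge $e$, let $N_e$ be the set of columns of its two endpoints, and put

$$
W_e=\frac12\sum_{i\in N_e}y_i,\qquad P_e=\mathbb E_\omega\sum_{i}x_{i,(e,\omega)},
$$

where $\omega$ is uniform. Then

$$
\phi(x,y)=\frac1{|E|}\sum_{e\in E}\Big(W_e+\frac{P_e}{\ell}\Big). \tag{5}
$$

Let $M=\lfloor\delta^{-1/4}\rfloor$, and call a column *heavy* if $y_i\ge1/M$. Call $e=(v,v')$ *exceptional* if $W_e\le\ell$ and there are heavy columns $(v,\alpha)$ and $(v',\alpha')$ with $\pi_e(\alpha)=\alpha'$.

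Each endpoint of an exceptional edge has at most $2\ell M$ heavy columns. Label each vertex independently by a uniformly random heavy column, or arbitrarily if it has none. This satisfies each exceptional edge with probability at least $(2\ell M)^{-2}$. So the fraction of exceptional edges is at most $4\ell^2M^2\delta\le4\ell^2\sqrt\delta$, which is at most $1/\ell$ for large $\nu$.

Put $K=\psi(m)-7$. We claim that every edge that is not exceptional satisfies

$$
W_e+P_e/\ell\ge K-2. \tag{6}
$$

By (5), the claim gives $\phi(x,y)\ge(1-1/\ell)(K-2)\ge K-3$, as required.

To prove (6), we may assume $W_e\le\ell$ and $P_e\le\ell^2$. Then no pair of heavy columns satisfies $e$. Define the scales

$$
t_1=1,\qquad t_{k+1}=2^{3\ell t_k}.
$$

We first check that $t_{K+1}<M$. For large $\ell$ we have $4\ell\le2^\ell$, and hence $4\ell t_{k+1}\le2^{4\ell t_k}$. It follows that

$$
\log^*t_{K+1}\le K+\log^*(4\ell)\le K+1+\log^*\ell=\ell-6 .
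$$

On the other hand, $M\ge\log_2\log_2\log_2\log_2\nu$ and $m\le2^\nu$ for large $\nu$. So $\log^*M\ge\ell-5$, and $t_{K+1}<M$.

Fix $k\le K$ and consider

$$
I_k=\{i\in N_e:y_i\ge1/t_k\},\qquad J_k=\{i\in N_e:1/t_{k+1}\le y_i<1/t_k\}.
$$

All these columns are heavy, and $|I_k|\le2\ell t_k$. We show that

$$
\frac12\sum_{i\in J_k}y_i>1-\frac2\ell. \tag{7}
$$

Let $\Omega$ be the event that no column of $I_k$ is admissible for $(e,\omega)$. It requires $\omega(\pi_e(\alpha))=0$ for $(v,\alpha)\in I_k$, and $\omega(\alpha')=1$ for $(v',\alpha')\in I_k$. These requirements are compatible, because no pair of heavy columns satisfies $e$. Hence $\Pr[\Omega]\ge2^{-2\ell t_k}$.

For the same reason, $\Omega$ does not force any column of $J_k$ to be admissible. Given $\Omega$, each column of $J_k$ is therefore admissible with probability 0 or $\frac12$.

Suppose (7) fails, and let $Z$ be the sum of $y_i$ over the admissible columns of $J_k$. Then $\mathbb E[Z\mid\Omega]\le1-2/\ell\le(1-1/\ell)^2$. Markov's inequality gives

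$$
\Pr[\,Z<1-1/\ell\mid\Omega\,]\ge1/\ell .
$$

When $\Omega$ holds and $Z<1-1/\ell$, the columns of $I_k\cup J_k$ supply less than $1-1/\ell$ to row $(e,\omega)$. This is where we use the bounds $x\le1$. All other columns of $N_e$ have $y_i<1/t_{k+1}$, so the row uses more than $t_{k+1}/\ell$ of them. Thus

$$
P_e\ge2^{-2\ell t_k}\cdot\frac1\ell\cdot\frac{t_{k+1}}\ell=\frac{2^{\ell t_k}}{\ell^2}>\ell^2
$$

for large $\ell$. This contradiction proves (7).

The sets $J_1,\dots,J_K$ are disjoint. Adding the inequalities (7) gives $W_e\ge K(1-2/\ell)\ge K-2$, which proves (6). ∎

**Corollary 2.** *A number $v$ with $v\le\zeta(T^U)\le(\psi(m)+C_0)v$ can be computed in polynomial time. Unless P = NP, no polynomial time algorithm achieves the factor $\psi(m)-11$ for all sufficiently large $m$.*

*Proof.* The first statement follows from Theorem 5, and from [13] when $m=1$. The second follows from Theorem 6, because $(\psi(m)-11)(1+1/\ell)<\psi(m)-10$. ∎

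In particular, unless P = NP, adding to (Q) any family of valid inequalities that can be separated in polynomial time lowers its asymptotic worst-case factor by at most an additive constant.

## 6 Concluding Remarks and Future Work

Convexifying bilinear covering constraints one at a time loses a nearly logarithmic factor in the worst case when the integer variables are bounded. Almost all of this loss is removed by making the rows agree on one distribution for each $y_i$. The iterated logarithm that remains is unavoidable in polynomial time if P ≠ NP, and it disappears when the bounds are dropped. The facets of [13] can be added to (Q) by their separation algorithm, which gives a relaxation at least as strong as both.

Our results are worst-case and asymptotic, and we have not tested (Q) computationally. The lower bounds use general non-negative costs. Dualizing the knapsack constraints of the trim-loss problem gives costs of the special form $c_{ij}=\mu_il_j$. Our upper bounds apply to these costs, but the true factors may be smaller. We leave this case open, together with the model that keeps the knapsack constraints and the best constant in Corollary 1.
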